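# Do Optimal Approximation Algorithms Exist?

Claude

*Autonomous unpublished manuscript*

## Abstract

Raghavendra's theorem assigns a threshold ratio $\alpha$ to every Max Constraint Satisfaction Problem (Max-CSP). Algorithms and graph neural networks (GNNs) are called optimal when they achieve $\alpha-\epsilon$. We show that the $\epsilon$ cannot be removed. Assuming $\mathsf{EXP}\neq\mathsf{NEXP}\cap\mathsf{coNEXP}$, we construct a Max-CSP with finitely many predicates for which every ratio below $\alpha$ is achievable in polynomial time and $\alpha$ is not, although a linear program certifies that an assignment of ratio $\alpha$ always exists. No algorithm reaches $\alpha-\epsilon$ in time polynomial in the instance size and $1/\epsilon$, and under a stronger assumption the cost must be exponential in a power of $1/\epsilon$. Polynomial-size message-passing networks do attain $\alpha$ for this problem, but no efficient procedure can find their weights. The construction also gives a Min-CSP with integrality gap at most $2K$ and best achievable ratio $K^2$, and a finite promise CSP whose decision version is tractable and whose search version is not.

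## 1 Introduction

Most approximation algorithms for combinatorial optimization solve a convex relaxation and then round its solution. For Max-CSPs this approach has a general theory. Raghavendra (2008) identified a semidefinite program (SDP) whose integrality ratio $\alpha$ cannot be beaten in polynomial time under the Unique Games Conjecture (UGC). Raghavendra and Steurer (2009) gave a rounding that achieves $\alpha-\epsilon$ for every fixed $\epsilon>0$.

Yau et al. (2024) brought this theory to neural combinatorial optimization. Their architecture, OptGNN, solves the SDP by message passing, at a cost polynomial in the instance size and in $1/\epsilon$. The rounding step is far less efficient. Their general guarantee calls the Raghavendra–Steurer procedure, whose cost is doubly exponential in a power of $1/\epsilon$, and their experiments use random hyperplanes. They list rounding with guarantees as their first open direction.

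One might hope that a better rounding, designed or learned, would complete the picture. For Max-Cut a single random hyperplane suffices (Goemans and Williamson, 1995). For Max-SAT with three literals per clause, a random assignment attains the optimal ratio $7/8$ (Håstad, 2001). This suggests the following question.

*Does every Max-CSP have an efficient algorithm that attains its optimal ratio? If a small neural network can represent such an algorithm, can that network be found efficiently?*

We answer both parts negatively, under a complexity assumption. We design a CSP whose optimal rounding function is a coloring of the unit square. The fine detail of this coloring contains the solutions of a hard search problem, and we prove that any nearly optimal algorithm must reveal that detail.

Our contributions are as follows.

- We construct a Max-CSP whose set of polynomial-time ratios is the open interval $(0,\alpha)$. Approaching $\alpha$ to within $\epsilon$ requires solving a prescribed search problem of size $\epsilon^{-\Omega(1)}$ (Theorem 3.1). The lower bound applies to all algorithms, whether or not they use a relaxation.
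- We show that polynomial-size GNNs attain $\alpha$ exactly for this problem, and that they cannot be constructed efficiently (Theorem 3.3).
- For minimization, we obtain an arbitrarily large factor between the integrality gap and the best achievable ratio (Theorem 3.4).
- We separate search from decision for finite promise CSPs (Theorem 3.5).

## 2 Background and Related Work

**Optimal approximation algorithms.** Work following Raghavendra (2008) has concentrated on locating the threshold of a given problem; a recent example is the study of MAX SAT by Brakensiek et al. (2026). A proof of the UGC has now been announced (OpenAI, 2026). These results concern ratios above the threshold. We study the threshold itself and the cost of approaching it from below. Our proofs use neither the UGC nor the convergence analysis of OptGNN.

**Estimation and approximation.** Feige and Jozeph (2015) used total search problems (Megiddo and Papadimitriou, 1991) to construct NP optimization problems for which estimating the optimum is easier than finding a good solution. They also obtained linear programs that cannot be rounded efficiently to their integrality gap. We take the use of total search problems from their work. A Max-CSP is much more restrictive than a general NP optimization problem, since every list of constraints is a legal instance. In particular, the Raghavendra–Steurer theorem rules out a constant loss between the integrality ratio and the best algorithm.

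**Search and decision for promise CSPs.** Whether the two versions of a finite promise CSP always have the same complexity is a well-known question (Barto et al., 2021; Brakensiek et al., 2020). The closest work to ours is that of Larrauri (2025). He encodes tilings in polymorphisms and proves that rounding several standard relaxations is hard for total search problems. The idea of storing a tiling in a rounding function is his. His hardness concerns instances that the relaxation accepts, which need not be satisfiable. To bound an approximation ratio we need two further properties: the hard instances must be satisfiable, and the rounding must lose only a constant multiple of the relaxation's error. We are not aware of an earlier separation on satisfiable instances.

**Stable rounding and hardness.** Ene, Vondrák and Wu (2013) showed that for a broad class of Min-CSPs the basic linear program is optimal under the UGC. Dalmau, Krokhin and Manokaran (2018) characterized bounded integrality gap through Lipschitz distributions of rounding functions, and obtained algorithms when those distributions can be sampled efficiently. Our rounding is Lipschitz in this sense. Our decoding of Label Cover from a few influential labels follows a standard argument, as in Austrin, Guruswami and Håstad (2017).

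## 3 Optimal Ratios without Optimal Algorithms

We first describe the mechanism and then state the results. Complete proofs are in the appendices.

### 3.1 Rounding with a Picture

Consider threshold rounding for minimum $s$–$t$ cut. Each vertex has a fractional position in $[0,1]$, and a random threshold splits the interval into two colors. Two positions at distance $\delta$ receive different colors with probability $\delta$.

The same idea works in the plane. Let $F:[0,1)^2\to B$ be a coloring with finitely many colors, which we call a *picture*. Given embeddings $p_i\in[0,1]^2$, choose one random shift $\theta\in[0,\frac15)^2$ and assign to variable $i$ the color

$$F\big(\tfrac45p_i+\theta\big).\tag{1}$$

If the boundaries between colors have finite total length, then points at distance $\delta$ are separated with probability $O(\delta)$. Finite length leaves room for infinite detail. A $2^h\times2^h$ array of squares of side about $5^{-h}$ has perimeter $O((4/5)^h)$, so one picture can hold such an array for every $h$. We fill these arrays with longer and longer portions of a computation.

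Our CSP pays $1$ for satisfying a relation over $\{0,1\}^2$. It pays $\alpha$ for a tuple of colors that (1) could produce from a fractional solution of that relation. Rounding by (1) then attains ratio $\alpha$.

The main task is to force an arbitrary algorithm to use the detail. Take Boolean expressions $t^-\le t^+$ whose fractional values lie on opposite sides of a feature of the picture. For a Boolean query $g$ to a Label Cover instance, the expression $t^-+g\,(t^+-t^-)$ lies between them. Either many such expressions land in the feature, or almost all jump over it. In the first case we can zoom in. In the second, a few labels account for all the jumps, and they give a good labeling of the Label Cover instance. After $O(h)$ zooms, the algorithm has either answered an NP question or disclosed a $2^h\times2^h$ portion of the computation.

### 3.2 The Main Theorem

A *language* is a finite set of payoff functions over a finite domain, with rational values in $[0,1]$. An instance $\Lambda$ is a list of $m$ constraints, each applying a payoff function to a tuple of distinct variables. The value of an assignment is its average payoff, and $\mathrm{OPT}(\Lambda)$ is the largest value. An algorithm has ratio $\rho$ if it always returns an assignment of value at least $\rho\,\mathrm{OPT}(\Lambda)$.

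The *basic LP* chooses a distribution $\mu_i$ for each variable and a distribution $\mu_c$ on the tuples of each constraint, with consistent marginals, and maximizes the average expected payoff. Raghavendra's SDP adds further conditions, so $\mathrm{OPT}\le\mathrm{SDP}\le\mathrm{LP}$.

A *unary total search problem* $Q$ asks, on input $1^n$, for a string of length at most $\mathrm{poly}(n)$ that passes a polynomial-time test. Such a string must exist for every $n\ge1$. We write $Q(n)$ for the task at length $n$. An example is finding the prime factorization of $2^n+1$.

**Theorem 3.1.** *For every unary total search problem $Q$ and every rational $\alpha\in(0,1)$, there are a language and an integer $c$ with the following properties.*

1. *Every instance has $\mathrm{OPT}\ge\alpha\,\mathrm{LP}$. It is NP-hard to distinguish $\mathrm{OPT}=1$ from $\mathrm{OPT}\le\alpha$.*
2. *For every $\epsilon>0$, ratio $\alpha-\epsilon$ is achievable in time $2^{O(1/\epsilon^2)}\mathrm{poly}(m)$.*
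3. *Given solutions of $Q(1),\dots,Q(cm)$, ratio $\alpha$ is achievable in time $\mathrm{poly}(m)$.*
4. *For $n\ge2$, $Q(n)$ can be solved in deterministic time $n^{O(\log n)}$ with any oracle that returns an assignment of value at least $\alpha-n^{-c}$ on instances with $\mathrm{OPT}=1$.*

*For $\alpha=1/3$, all payoffs can be taken in $\{0,1\}$.*

By parts 3 and 4, attaining $\alpha$ and solving $Q$ are equivalent up to quasi-polynomial time.

**Corollary 3.2.** *Suppose $\mathsf{EXP}\ne\mathsf{NEXP}\cap\mathsf{coNEXP}$. For every rational $\alpha\in(0,1)$ there is a Max-CSP that has a polynomial-time algorithm of ratio $\rho$ if and only if $\rho<\alpha$. No algorithm achieves $\alpha-\epsilon$ for it in time quasi-polynomial in $m/\epsilon$.*

*If some unary total search problem has no $O(2^{n^\delta})$-time algorithm, where $\delta>0$, then the CSP can be chosen so that time $2^{(1/\epsilon)^{\delta'}}\mathrm{poly}(m)$ is insufficient for some $\delta'>0$.*

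*Proof.* By padding, there is a language in $\mathsf{NE}\cap\mathsf{coNE}$ outside $\mathsf{EXP}$. Let $Q(n)$ ask for a certificate of membership or non-membership of the $n$-th binary string. A quasi-polynomial algorithm for $Q$ would put the language in $\mathsf{EXP}$. Now apply parts 2 and 4. For the last statement, use part 4 with $\delta'=\delta/(2c)$. ∎

The same proof covers bounded-error randomized algorithms if $\mathsf{NEXP}\cap\mathsf{coNEXP}\not\subseteq\mathsf{BPEXP}$. NP-hardness should not be expected here. Finding an assignment of value at least $\alpha\,\mathrm{LP}$ is a total search problem, so it is not NP-hard unless $\mathsf{NP}=\mathsf{coNP}$.

### 3.3 Consequences for Graph Neural Networks

Our problem admits a pipeline of the same form as OptGNN. Message passing minimizes a relaxed loss, several roundings are applied, and the best assignment is kept.

**Theorem 3.3.** *For the language of Theorem 3.1 defined in Appendix B, and every $m$, there is a message-passing network with two-dimensional embeddings, $O(m^3)$ layers and $O(m^2)$ readout heads whose best head attains ratio $\alpha$ on every instance with $m$ constraints. Each head is a lookup table of size $O(m^2)$.*

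*If $Q$ has no quasi-polynomial algorithm, then no quasi-polynomial procedure can, given $1^m$, output a network attaining ratio $\alpha$ on all such instances. This holds for every architecture that can be evaluated in quasi-polynomial time.*

In this example the relaxed loss is convex and easy to minimize. All of the difficulty lies in finding the readout.

### 3.4 Minimization and Promise Problems

For minimization, a small additive error can be a large multiplicative one, and the separation grows accordingly.

**Theorem 3.4.** *For every $Q$ and every sufficiently large integer $K$, there is a finite set of nonnegative, finite-valued cost functions such that:*

1. *every instance has $\mathrm{LP}\le\mathrm{OPT}\le2K\cdot\mathrm{LP}$;*
2. *a constant assignment has cost at most $K^2\cdot\mathrm{OPT}$;*
3. *$Q$ reduces in quasi-polynomial time to achieving any ratio smaller than $K^2$.*

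A promise CSP is given by finite relational structures $\mathbf A,\mathbf B$ with a homomorphism from $\mathbf A$ to $\mathbf B$. The decision version distinguishes instances satisfiable in $\mathbf A$ from those unsatisfiable in $\mathbf B$. The search version receives an instance satisfiable in $\mathbf A$ and must satisfy it in $\mathbf B$.

**Theorem 3.5.** *For every $Q$ there is a finite promise CSP with $|A|=4$ whose decision version is solved by the basic LP, and to whose search version $Q$ reduces in quasi-polynomial time.*

## 4 Conclusion

Under our assumption, the integrality ratio of a Max-CSP is a supremum that efficient algorithms need not attain. Relaxations can be solved at a cost polynomial in the accuracy, but no general rounding procedure can match this, even when the rounding is learned.

The languages we construct are artificial and have large arity, and our assumption is stronger than $\mathsf P\ne\mathsf{NP}$. The lower bounds concern uniform computation, as Theorem 3.3 shows they must for these languages. It remains open whether some Max-CSP has no optimal polynomial-size circuits, and whether a doubly exponential dependence on the accuracy is ever necessary for a fixed language.

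## A The Picture

### A.1 Tableaux

Fix $Q$. Consider a nondeterministic one-tape machine that starts on a blank tape. For $n=1,2,\dots$ it guesses a solution of $Q(n)$ and verifies it, halting if verification fails. Since $Q$ is total, the machine has an infinite run.

The standard encoding of runs by tilings (van Emde Boas, 1997) gives a finite set of tiles and three kinds of rules. They specify which tiles may be horizontally adjacent, which may be vertically adjacent, and which may occupy a cell $(a,b)$ given the truth values of $a=0$ and $b=0$. A *tableau of side* $N\le\infty$ is a tiling $T(a,b)$, for $0\le a,b<N$, that obeys the rules. We use two properties.

- **(T1)** Every sequence of solutions of $Q$ gives an infinite tableau. Its corner of side $N$ is computable in time $\mathrm{poly}(N)$ from the first $N$ solutions.
- **(T2)** There is a constant $c_0$ such that, for $n\ge2$, a solution of $Q(n)$ can be read in polynomial time from any tableau of side at least $n^{c_0}$.

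For (T2), row $b$ records the configuration at time $b$. The unconstrained right edge can affect only cells within distance $b+1$ of it, so the first $\lfloor N/3\rfloor$ rows record a legal run. A run that survives for a suitable polynomial number of steps has verified a solution of $Q(n)$.

### A.2 Intervals and Colors

For each binary word $w$ we define a half-open interval $J_w$ of length $5^{-|w|}$. Start with $J_\emptyset=[0,1)$. Divide $J_w$ into five equal parts, which from left to right are

$$L_w,\quad J_{w0},\quad\text{an unused part},\quad J_{w1},\quad L'_w.$$

The intervals $L_w$ are pairwise disjoint. Also divide $J_w$ into 25 equal parts $J_{w,0},\dots,J_{w,24}$. Then $L_w$ consists of parts $0$ to $4$, and $L'_w$ of parts $20$ to $24$. For $b\in\{0,1\}$,

$$L_{wb}=J_{w,5+10b},\qquad L'_{wb}=J_{w,9+10b}.\tag{2}$$

Let $\bar w$ be the integer written by $w$, most significant bit first, with $\bar\emptyset=0$. For words of equal length, the *state* $q(w,w')$ lists the truth values of

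$$\bar w=0,\qquad\bar w'=0,\qquad\bar w=\bar w',\qquad\bar w=\bar w'+1.$$

The state $q(wb,w'b')$ is determined by $q(w,w')$, $b$ and $b'$. This is clear for the first three entries. The fourth holds exactly when $\bar w=\bar w'$ and $(b,b')=(1,0)$, or $\bar w=\bar w'+1$ and $(b,b')=(0,1)$.

**Definition (Picture).** For an infinite tableau $T$, the picture $F_T=(\pi_1,\pi_2,\pi_3)$ on $[0,1)^2$ has the components

$$\begin{aligned}
\pi_1&=k&&\text{on }J_{w,k}\times L_w,\\
\pi_2&=k&&\text{on }L_w\times J_{w,k},\\
\pi_3&=\big(q(w,w'),\,T(\bar w,\bar w')\big)&&\text{on }L_w\times L_{w'},\text{ for }|w|=|w'|.
\end{aligned}$$

Each component equals $\bot$ outside its listed rectangles. These rectangles are disjoint within each component. Let $B$ be the finite set of all triples of this form, which does not depend on $T$.

Thus $\pi_1$ measures the first coordinate inside $J_w$, where the second coordinate selects $w$. The component $\pi_2$ does the same with the roles exchanged.

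**Lemma A.1 (Stability).** *For $p,p'\in[0,1]^2$ and $\theta$ uniform in $[0,\frac15)^2$,*

$$\Pr\big[F_T(\tfrac45p+\theta)\ne F_T(\tfrac45p'+\theta)\big]\le880\,\|p-p'\|_\infty.$$

*Proof.* The rectangles of $\pi_1$ have total perimeter $\sum_{j\ge0}2^j\cdot12\cdot5^{-j}=20$, as do those of $\pi_2$. Those of $\pi_3$ have total perimeter $\sum_{j\ge0}4^j\cdot4\cdot5^{-j-1}=4$.

If the two colors differ, some rectangle contains exactly one of the two points. The symmetric difference of a rectangle and its translate by $s$ has area at most its perimeter times $\|s\|_\infty$. Since $\theta$ has density $25$, the probability is at most $25\cdot44\cdot\frac45\|p-p'\|_\infty$. ∎

### A.3 Relations

Let $A=\{0,1\}^2$. Let $r$ be a constant, depending only on $\alpha$, that we fix in Appendix C.1. For every nonempty relation $R\subseteq A^k$ with $k\le r$, define

$$\widehat R=\Big\{\big(F_T(\tfrac45p_i+\theta)\big)_{i\le k}\;:\;(p_1,\dots,p_k)\in\operatorname{conv}R,\ \theta\in[0,\tfrac15)^2,\ T\text{ an infinite tableau}\Big\}\subseteq B^k.$$

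There are finitely many pairs $(R,\widehat R)$, and they are fixed data in all our algorithms. Put $C=880r$.

**Lemma A.2 (Rounding).** *Suppose $(p_1,\dots,p_k)\in([0,1]^2)^k$ is within $\ell_\infty$ distance $\delta$ of $\operatorname{conv}R$. For any infinite tableau $T$, rounding by (1) with $F=F_T$ gives a tuple outside $\widehat R$ with probability at most $C\delta$.*

*Proof.* A nearest point of $\operatorname{conv}R$ rounds into $\widehat R$ for every $\theta$. Apply Lemma A.1 to each of the $k$ entries. ∎

## B Attaining the Ratio with Message Passing

Let $\tau=(1-\alpha)/C$. The domain of our language is the disjoint union of $A$ and $B$. Each relation $R$ of arity $k\le r$ gives the payoff

$$P_R(s)=\begin{cases}1&s\in R,\\ \alpha&s\in\widehat R,\\ \alpha(1-\tau)&s\in B^k\setminus\widehat R,\\ 0&\text{otherwise.}\end{cases}\tag{3}$$

For embeddings $p_i\in[0,1]^2$, let $d_c(p)$ be the $\ell_\infty$ distance from the embeddings in constraint $c$ to $\operatorname{conv}R_c$. Define the convex loss

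$$\mathcal L(p)=\frac1m\sum_cd_c(p).$$

It is $1$-Lipschitz in $\ell_\infty$, and its minimum $\mathcal L^*$ can be found by linear programming.

**Lemma B.1.** *We have $\mathrm{LP}\le1-(1-\alpha)\mathcal L^*$. For every $p$ and $T$, rounding by (1) has expected value at least $\alpha\big(1-(1-\alpha)\mathcal L(p)\big)$.*

*Proof.* Take an optimal LP solution. Put $p_i=\sum_{a\in A}\mu_i(a)\,a$ and $\delta_c=1-\mu_c(R_c)$. Tuples outside $R_c$ pay at most $\alpha$, so constraint $c$ has LP payoff at most $1-(1-\alpha)\delta_c$.

Move all mass of $\mu_c$ outside $R_c$ to one tuple of $R_c$. The resulting mean lies in $\operatorname{conv}R_c$ and is within $\delta_c$ of the embeddings. Hence $d_c(p)\le\delta_c$, which proves the first claim.

For the second, Lemma A.2 shows that constraint $c$ has expected payoff at least $\alpha(1-\tau C\,d_c(p))$. ∎

In particular, $\mathrm{OPT}\ge\alpha\,\mathrm{LP}$. This is the first half of Theorem 3.1(1).

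**Proof of Theorem 3.1(2).** Minimize $\mathcal L$ and round the embeddings down to multiples of $1/N$, where $N=\lceil2/\epsilon\rceil$. Try all $|B|^{(N+1)^2}$ maps from grid points to $B$. Every outcome of (1) is among them, so the best has value at least $\alpha\,\mathrm{LP}-\alpha/N$. Any assignment into $B$ shows that $\mathrm{OPT}\ge\alpha(1-\tau)\ge\alpha/2$. Therefore $\alpha/N\le\epsilon\,\mathrm{OPT}$. ∎

To attain $\alpha$ exactly, we need only a polynomial-size part of the picture. Let $F_{T,j}$ be defined like $F_T$, using only words of length at most $j$. It is constant on the cells of the grid of mesh $5^{-j-2}$. Let $\Theta_j$ be the set of points of this grid in $[0,\frac15)^2$.

**Lemma B.2.** *There is a constant $\gamma_0>0$ with the following property. If $\mathcal L(p)\le\mathcal L^*+\gamma_0/m$ and $5^{-j}\le\gamma_0/m$, then for some $\theta\in\Theta_j$ the assignment $i\mapsto F_{T,j}(\frac45p_i+\theta)$ has value at least $\alpha\,\mathrm{OPT}$.*

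*Proof.* Round each $\frac45p_i$ down to the grid. This changes none of the assignments in question and changes $\mathcal L$ by $O(5^{-j})$. After this step, a uniform shift in $\Theta_j$ and a uniform shift in $[0,\frac15)^2$ give the same distribution of assignments.

The pictures $F_T$ and $F_{T,j}$ differ on a set of area $O((4/25)^j)=O(5^{-j})$. By Lemma B.1, the average value over $\Theta_j$ is therefore at least $\alpha\,\mathrm{OPT}-O(\gamma_0/m)$.

Let $M$ be a common denominator of the payoffs. Both $\alpha\,\mathrm{OPT}$ and the value of any assignment are multiples of $1/(M^2m)$. For small $\gamma_0$ the error is less than this unit, so the best shift has value at least $\alpha\,\mathrm{OPT}$. ∎

**Proof of Theorem 3.1(3).** Take the least $j$ allowed by Lemma B.2, so that $5^j=O(m)$. By (T1), the first $2^j$ solutions of $Q$ let us compute $F_{T,j}$ for some infinite tableau $T$. Minimize $\mathcal L$ and try the $O(m^2)$ shifts. ∎

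**Proof of Theorem 3.3.** Put $\gamma=\gamma_0/(2m)$. Each $d_c$ is convex and $1$-Lipschitz in Euclidean norm. Its Moreau envelope

$$d_c^\gamma(p)=\min_{p'}\Big(d_c(p')+\frac{\|p-p'\|_2^2}{2\gamma}\Big)$$

is convex, lies within $\gamma/2$ of $d_c$, and has a $(1/\gamma)$-Lipschitz gradient. Starting from $p=0$, iterate

$$p_i\leftarrow\operatorname{clip}_{[0,1]^2}\Big(p_i-\frac\gamma m\sum_{c\ni i}\nabla_i\,d_c^\gamma(p)\Big).$$

This is message passing between variables and constraints.

For a convex function with $(1/\gamma)$-Lipschitz gradient, $S$ steps of projected gradient descent leave error at most $\|p^0-p^*\|_2^2/(2\gamma S)$. See Beck (2017) for this bound and the facts about envelopes. There are at most $rm$ variables, so $S=\lceil rm/\gamma^2\rceil=O(m^3)$ steps give $\mathcal L(p)\le\mathcal L^*+2\gamma$. Use the maps $p\mapsto F_{T,j}(\frac45p+\theta)$, for $\theta\in\Theta_j$, as heads, and apply Lemma B.2.

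For the second statement, constructing a network and evaluating it would be a quasi-polynomial algorithm of ratio $\alpha$. By Theorem 3.1(4), proved next, this would solve $Q$ in quasi-polynomial time. ∎

## C Hardness of Approaching the Ratio

We build an instance from Label Cover and show that a good assignment permits one zoom. We then iterate the zoom to recover a tableau.

### C.1 The Instance

We use the following consequence of the PCP theorem (Arora and Safra, 1998; Arora et al., 1998) and parallel repetition (Raz, 1998).

**Theorem C.1 (Label Cover).** *For every $\eta>0$ there is a finite alphabet $\Sigma$ with the following property. Every NP language reduces in polynomial time to instances $\Psi$ consisting of a loopless multigraph $(V,E)$ with a nonempty binary relation over $\Sigma$ on each edge. In a yes instance, some labeling $\lambda\in\Sigma^V$ satisfies every edge. In a no instance, every labeling satisfies at most an $\eta$ fraction of the edges.*

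Fix $\eta=\min(\alpha/2,10^{-4})$, the corresponding $\Sigma$, and $r=(6+2^{|\Sigma|+2})^2$. Given $\Psi$ and a depth $h\ge1$, we define an instance $\Lambda(\Psi,h)$.

**Terms and queries.** A *term* is a function $t:\Sigma^V\to\{0,1\}$. A *query* is a term of the form $[v,S](\lambda)=\mathbf 1[\lambda_v\in S]$, where $S\subseteq\Sigma$. For an edge $e$, let $U_e$ list the $2^{|\Sigma|+1}$ queries at its two endpoints. Let $U$ be the concatenation of these lists.

**Slots.** For each word $w$ of length at most $h$ there are four *slots* $x_w,x'_w,y_w,y'_w$. Call the set of slots $Z$, so that $|Z|\le2^{h+3}$. Each slot with a nonempty word has the following data.

| slot $z$ | lower slot $z^-$ | upper slot $z^+$ | ruler | target $k_z$ |
|---|---|---|---|---|
| $x_{wb}$ | $x_w$ | $x'_w$ | $y_w$ | $5+10b$ |
| $x'_{wb}$ | $x_{wb}$ | $x'_w$ | $y_w$ | $9+10b$ |
| $y_{wb}$ | $y_w$ | $y'_w$ | $x_w$ | $5+10b$ |
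| $y'_{wb}$ | $y_{wb}$ | $y'_w$ | $x_w$ | $9+10b$ |

Order the slots by word length, with unprimed slots before primed ones at each length.

A *seed* chooses a query $g_z\in U$ for each non-root slot. It determines a term $t_z$ in every slot. The slots $x_\emptyset,y_\emptyset$ hold the constant $0$, and $x'_\emptyset,y'_\emptyset$ hold the constant $1$. For any other slot, define the *candidates*

$$t_{z,g}=t_{z^-}+g\cdot(t_{z^+}-t_{z^-}),\qquad g\in U,$$

and let $t_z=t_{z,g_z}$. By induction, $t_{z^-}\le t_{z,g}\le t_{z^+}$ pointwise. When the seed is fixed, we write a slot for its term.

The *history* of a slot with word $w$ consists of all non-root slots whose words are prefixes of $w$, including $w$ itself. It has at most $4h$ elements. Its seed entries determine the slot's term, its candidates and the term of its ruler.

**Tests.** The variables of $\Lambda(\Psi,h)$ are ordered pairs of terms. A random constraint, or *test*, is generated as follows.

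1. Choose uniformly a tuple $\mathbf z=(z_1,\dots,z_6)\in Z^6$, a seed, and an edge $e$.
2. Let $\mathcal T$ be the set containing the six terms $t_{z_i}$, the queries in $U_e$, and the candidates $t_{z_1,g}$ for $g\in U_e$. Omit the candidates if $z_1$ is a root slot.
3. Apply $P_R$ to the variables $\mathcal T\times\mathcal T$, where
$$R=\Big\{\big(t(\lambda),t'(\lambda)\big)_{(t,t')\in\mathcal T\times\mathcal T}:\lambda\in\Sigma^V\text{ satisfies }e\Big\}.$$

The arity is at most $r$. Every test contains the variable $(0,0)$, because $[v,\emptyset]=0$. We call this variable the *hub*.

A test depends on at most $24h$ seed entries, and its terms depend on at most $24h+2$ vertices. We can therefore list this distribution exactly, using $|Z|^6|U|^{24h}|E|$ constraints with repetitions, in time $|\Psi|^{O(h)}$.

**Lemma C.2.** *If $\Psi$ is a yes instance, some assignment puts the tuple of every test in its relation $R$. If $\Psi$ is a no instance, every assignment does so for at most an $\eta$ fraction of the tests.*

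*Proof.* Given a satisfying labeling $\lambda$, assign $(t(\lambda),t'(\lambda))$ to $(t,t')$.

Conversely, given an assignment $\sigma$, let $\lambda_v$ be the label $\ell$ for which $\sigma([v,\{\ell\}],0)=(1,0)$. If there is no unique such label, choose $\lambda_v$ arbitrarily. Whenever the tuple of a test on $e$ lies in $R$, this labeling satisfies $e$. The edge of a random test is uniform. ∎

If the hub has a value in $A$, only tuples in $R$ receive a payoff. If it has a value in $B$, every payoff is at most $\alpha$. Thus yes instances have $\mathrm{OPT}=1$ and no instances have $\mathrm{OPT}\le\alpha$. Taking $h=1$ completes the proof of Theorem 3.1(1).

### C.2 One Zoom

Fix an assignment $\sigma$. A test *passes* if its tuple lies in $\widehat R$. By the definition of $\widehat R$, a passing test on $e$ has a *realization*. This consists of a tableau $T$, a shift $\theta$, and a distribution on labelings satisfying $e$, such that

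$$\sigma(t,t')=F_T\big(\tfrac45\mathbb E\,t+\theta_1,\ \tfrac45\mathbb E\,t'+\theta_2\big)\qquad\text{for all }t,t'\in\mathcal T.\tag{4}$$

In a realization, the *position* of a term used as a first coordinate is $\frac45\mathbb E\,t+\theta_1$. The position of a term used as a second coordinate is $\frac45\mathbb E\,t+\theta_2$. We always use $x$-slots and their candidates as first coordinates, and $y$-slots and their candidates as second coordinates. Different tests may have unrelated realizations.

Write $\sigma_1,\sigma_2,\sigma_3$ for the three components of $\sigma$, all taken to be $\bot$ when the value is not in $B$. For a non-root slot $z$ with ruler term $t^*$, define the *reading* of a term $t$ by

$$\operatorname{read}_z(t)=\begin{cases}\sigma_1(t,t^*)&\text{if }z\text{ is an }x\text{-slot},\\ \sigma_2(t^*,t)&\text{if }z\text{ is a }y\text{-slot}.\end{cases}$$

A query $g$ *hits* $z$ if $\operatorname{read}_z(t_{z,g})=k_z$.

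**Lemma C.3 (Zoom).** *Let $\Psi$ be a no instance. Fix a seed, a non-root slot $z$, and a tuple $\mathbf z$ that starts with $z$ and contains $z^-$, $z^+$ and the ruler of $z$. Suppose that the test for this seed and tuple passes on at least $3/4$ of the edges, and that*

$$\operatorname{read}_z(t_{z^-})<k_z<\operatorname{read}_z(t_{z^+}),$$

*with both readings different from $\bot$. Then, for at least half of the edges $e$, some query in $U_e$ hits $z$.*

*Proof.* Suppose not. Then more than a quarter of the edges are *idle*, meaning that the test passes and no query in $U_e$ hits $z$.

Take a realization on an idle edge $e=(v,v')$. The ruler lies in some $L_\omega$. The positions $s^-<s^+$ of $t_{z^-}$ and $t_{z^+}$ lie in $J_\omega$, on opposite sides of $J_{\omega,k_z}$. In particular, the event $t_{z^+}>t_{z^-}$ has positive probability. Let $\nu$ be the distribution conditioned on this event. For $g\in U_e$, the position of $t_{z,g}$ is

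$$s^-+(s^+-s^-)\,\mathbb E_\nu g.$$

This lies in $J_\omega$, so its reading is a number. Since $e$ is idle, the number is not $k_z$.

Call $g$ *high* if the reading exceeds $k_z$, and *low* otherwise. This classification is determined by $\sigma$ and the seed, and does not depend on the edge or the realization. A high and a low candidate are separated by $J_{\omega,k_z}$, which has length $|J_\omega|/25$. Also $s^+-s^-<|J_\omega|$. Therefore

$$\mathbb E_\nu g-\mathbb E_\nu g'>\frac1{25}\qquad\text{whenever }g\in U_e\text{ is high and }g'\in U_e\text{ is low.}\tag{5}$$

Let $H_v$ be the set of labels $\ell$ for which there is a set $S$ with $[v,S]$ low and $[v,S\cup\{\ell\}]$ high. By (5), each such label has $\nu$-probability more than $1/25$, so $|H_v|\le24$.

The query $[v,\Sigma]$ is high. Removing the labels outside $H_v$ one at a time keeps it high, so $[v,H_v]$ is high. The query $[v,\emptyset]$ is low. Adding the labels outside $H_v$ one at a time keeps it low, so $[v,\Sigma\setminus H_v]$ is low. The same statements hold at $v'$.

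Now (5) gives

$$\Pr_\nu[\lambda_v\in H_v]>\Pr_\nu[\lambda_{v'}\notin H_{v'}].$$

Since $\nu$ is supported on labelings satisfying $e$, some pair in $H_v\times H_{v'}$ satisfies $e$.

The set $H_v$ does not depend on which idle edge at $v$ we used. Label each endpoint of an idle edge independently and uniformly from its set $H_v$. The expected fraction of satisfied edges is at least $1/(4\cdot24^2)>\eta$, a contradiction. ∎

### C.3 Recovering a Tableau

**Lemma C.4 (Extraction).** *There are a constant $c_1$ and a deterministic algorithm running in time $|\Psi|^{O(h)}$ with the following property. If $\Psi$ is a no instance and $\sigma$ passes all but a $2^{-c_1h}$ fraction of the tests, the algorithm outputs a tableau of side $2^h$.*

*Proof.* We choose a seed, establish the intended structure by induction, and then read off the tiles.

**Step 1: choosing the seed.** Let $\kappa=2^{-|\Sigma|-2}$. Draw the seed entries in slot order. At slot $z$, let $U_z$ be the sublist of $U$ consisting of the queries that hit $z$. If it has fewer than $\kappa|U|$ entries, replace it by $U$. Draw $g_z$ uniformly from $U_z$.

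The list $U_z$ depends only on earlier entries in the history of $z$. Hence, on the union of any six histories, this distribution has density at most $\kappa^{-24h}$ with respect to the uniform distribution.

For a seed and a tuple $\mathbf z$, let $f(\mathbf z)$ be the fraction of edges on which the test fails. Under our distribution,

$$\mathbb E\sum_{\mathbf z\in Z^6}f(\mathbf z)\le\kappa^{-24h}\,|Z|^6\,2^{-c_1h}\le\frac14$$

for a sufficiently large constant $c_1$.

Fix the entries one at a time, each from its list $U_z$, without increasing the conditional expectation of this sum. Each summand's conditional expectation can be computed by enumerating at most $24h$ entries. We obtain a seed with $f(\mathbf z)\le1/4$ for every $\mathbf z$. In particular, **any six slots have a common realization**.

**Step 2: every zoom succeeds.** We prove by induction on $|w|$ that

$$\sigma_1(x_w,y_w),\ \sigma_2(x_w,y_w)\in\{0,\dots,4\},\qquad\sigma_1(x'_w,y_w),\ \sigma_2(x_w,y'_w)\in\{20,\dots,24\}.\tag{6}$$

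Note that (6) forces $x_w$ and $y_w$ into the same interval $L_\omega$ in every realization containing both.

At the root, the constant $0$ has position in $L_\emptyset$ and the constant $1$ has position in $L'_\emptyset$. A realization of the four root slots gives (6).

Suppose (6) holds for $w$, with $|w|<h$, and let $b\in\{0,1\}$. Lemma C.3 applies to $x_{wb}$. At least $|E|/2=\kappa|U|$ entries of $U$ hit this slot, so the chosen query hits it. Hence $\sigma_1(x_{wb},y_w)=5+10b$. Lemma C.3 now applies to $x'_{wb}$ as well. The same argument works for the $y$-slots, and we obtain

$$\sigma_1(x_{wb},y_w)=\sigma_2(x_w,y_{wb})=5+10b,\qquad\sigma_1(x'_{wb},y_w)=\sigma_2(x_w,y'_{wb})=9+10b.\tag{7}$$

Realize $x_w$, $y_w$ and the four slots of $wb$ together. The first two lie in some $L_\omega$. By (2) and (7), the slots $x_{wb},y_{wb}$ lie in $L_{\omega b}$, and $x'_{wb},y'_{wb}$ lie in $L'_{\omega b}$. This gives (6) for $wb$.

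**Step 3: the states are correct.** A realization need not place $x_w$ in $L_w$ itself. We show that, nevertheless, for all $|w|=|w'|\le h$,

$$\sigma_3(x_w,y_{w'})\ne\bot\ \text{ and its state is }q(w,w').\tag{8}$$

A realization of the root slots gives the base case. For the inductive step, realize the six slots

$$x_w,\quad y_w,\quad x_{w'},\quad y_{w'},\quad x_{wb},\quad y_{w'b'}.$$

By (6), the first two lie in some $L_\omega$ and the next two in some $L_{\omega'}$. By the induction hypothesis, $|\omega|=|\omega'|$ and $q(\omega,\omega')=q(w,w')$. By (7), $x_{wb}$ lies in $L_{\omega b}$ and $y_{w'b'}$ lies in $L_{\omega'b'}$. The state of $\sigma_3(x_{wb},y_{w'b'})$ is therefore $q(\omega b,\omega'b')$. This equals $q(wb,w'b')$, because the state after appending bits is determined by those bits and the previous state.

**Step 4: reading the tiles.** Identify each integer $0\le a<2^h$ with its $h$-bit word. Let $\widetilde T(a,b)$ be the tile in $\sigma_3(x_a,y_b)$. We check the three kinds of rules.

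*Boundary rules.* Realize $x_a$ and $y_b$, say in $L_\omega$ and $L_{\omega'}$, with tableau $T$. Then $\widetilde T(a,b)=T(\bar\omega,\bar\omega')$. By (8), $\bar\omega=0$ exactly when $a=0$, and $\bar\omega'=0$ exactly when $b=0$. So the tile is permitted at $(a,b)$.

*Horizontal rules.* Realize $x_a,y_a,x_{a+1},y_b$. By (8), $x_a$ and $y_a$ lie in the same interval $L_\omega$. Applied to $(x_{a+1},y_a)$, it shows that $x_{a+1}$ lies in the interval of the word with the same length and value $\bar\omega+1$. If $y_b$ lies in $L_{\omega'}$, then

$$\big(\widetilde T(a,b),\widetilde T(a+1,b)\big)=\big(T(\bar\omega,\bar\omega'),T(\bar\omega+1,\bar\omega')\big),$$

which is a legal pair.

*Vertical rules.* Realize $x_a,y_b,x_{b+1},y_{b+1}$. Applied to $(x_{b+1},y_b)$ and $(x_{b+1},y_{b+1})$, statement (8) shows that the words of $y_b$ and $y_{b+1}$ have consecutive values. The two tiles are therefore vertically adjacent in $T$.

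Thus $\widetilde T$ is a tableau. ∎

### C.4 Proof of Theorem 3.1(4)

Given $n\ge2$, let $h=\lceil c_0\log_2n\rceil$. Choose $c$ so that, for all such $n$,

$$n^{-c}<\alpha/2\qquad\text{and}\qquad n^{-c}\le\alpha\tau\,2^{-c_1h}.$$

We find a solution of $Q(n)$ by prefix search. This asks polynomially many NP questions of the form "does some solution begin with this string?". For each question we either determine the answer or obtain a complete solution.

Reduce the question to a Label Cover instance $\Psi$ of size $\mathrm{poly}(n)$, and run the oracle on $\Lambda(\Psi,h)$. There are three cases.

- **The oracle does not return an assignment of value at least $\alpha-n^{-c}$.** Then $\mathrm{OPT}<1$, so the answer is no.
- **It returns such an assignment, with the hub in $A$.** More than an $\alpha/2\ge\eta$ fraction of the tuples lie in their relations $R$. By Lemma C.2, the answer is yes.
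- **It returns such an assignment, with the hub in $B$.** A passing test pays $\alpha$, and a failing test pays at most $\alpha(1-\tau)$. So at most a $2^{-c_1h}$ fraction of the tests fail. Run the algorithm of Lemma C.4 and check its output. If the output is a tableau of side $2^h$, read a solution from it by (T2) and stop. Otherwise $\Psi$ cannot be a no instance, so the answer is yes.

The total time is $|\Psi|^{O(h)}=n^{O(\log n)}$. ∎

## D Extensions

### D.1 Payoffs in {0,1}

We prove the last sentence of Theorem 3.1. Take $\alpha=1/3$ and use (3) with $\tau=1/(3C)$. Let $M$ be a multiple of $6$ and of all the payoff denominators. Give each value an additional component in $\mathbb Z_M$.

Replace each payoff $P$ by $M$ predicates, indexed by $a\in\mathbb Z_M$. The predicate with index $a$ accepts when

$$(\xi+a)\bmod M<M\cdot P,$$

where $\xi$ is the additional component of the first variable. The average of these predicates over $a$ is exactly $P$. Including all $M$ indices for each test therefore transfers the results of Appendix C, whose proofs hold for any fixed $\tau\in(0,1)$.

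For the upper bounds, group the constraints of an arbitrary instance by their first variable. Call a group *easy* if some $\xi$ satisfies $(\xi+a)\bmod M<M/6$ for at least a third of its constraints. Every tuple over $B$ has $P\ge1/6$. So this choice of $\xi$ satisfies a third of the group, whatever colors are used.

In any other group, each $\xi$ satisfies $(\xi+a)\bmod M<M/3$ for less than two thirds of the constraints, because this window is a union of two windows of length $M/6$. Let $i$ be the group's first variable. In the notation of Lemma B.1, the average LP payoff in the group is at most

$$\operatorname{avg}_c(1-\delta_c)+\tfrac23\mu_i(B)\le1-\tfrac13\operatorname{avg}_c\delta_c,$$

since $\mu_i(B)\le\delta_c$ for every constraint in the group.

Now let $\mathcal L$ be $1/m$ times the sum of $d_c$ over the groups that are not easy. Then $\mathrm{LP}\le1-\mathcal L^*/3$. Round by (1), using the favorable $\xi$ for each easy group and a uniform $\xi$ for the others. The expected value is at least $\frac13(1-\mathcal L(p)/3)$.

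These two inequalities replace Lemma B.1. Once the colors are fixed, the best additional component can be chosen separately for each variable. The proofs of parts 1–3 then go through as before. ∎

### D.2 Proof of Theorem 3.4

Use the relations $R,\widehat R$ with the constant $r$ obtained from $\alpha=1/2$. Let $K\ge2(C+1)$. The domain is the disjoint union of $A$, $B$ and a new value $\star$. There are two kinds of cost functions.

- Each relation $R$ gives a function that costs $0$ on $R\cup\widehat R\cup\{(\star,\dots,\star)\}$ and $1$ elsewhere.
- A unary *toll* costs $1$ on $A$, $K$ on $B$, and $K^2$ on $\star$.

We add the costs without normalizing. Every toll costs at least $1$, so assigning $\star$ everywhere has ratio at most $K^2$. This is part 2.

**Integrality gap.** Take an optimal LP solution. Let $a_i=\mu_i(A)$, and when $a_i>0$ let $p_i$ be the mean of $\mu_i$ conditioned on $A$. Choose $u$ uniformly in $[\frac14,\frac12]$, independently of $\theta$. Round variable $i$ by (1) if $a_i>u$, and assign it $\star$ otherwise.

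Consider a relation constraint with LP cost $\delta$, and put $a=\mu_c(R)$. Each of its variables has $a\le a_i\le a+\delta$.

- If $u\ge a+\delta$, all its variables receive $\star$, and the cost is $0$.
- The event $a\le u<a+\delta$ has probability at most $4\delta$.
- If $u<a$, all its variables receive colors, and $a>1/4$. Their embeddings are within $\delta/a\le4\delta$ of the mean of $\mu_c$ conditioned on $R$. By Lemma A.2, the expected cost is at most $4C\delta$.

The expected cost of the constraint is thus at most $4(C+1)\delta\le2K\delta$.

Now consider a toll on variable $i$. If $a_i>1/2$, it costs $K$ after rounding and at least $1$ in the LP. Otherwise it costs at most $K^2$ after rounding and at least $K/2$ in the LP. Summing over all constraints proves part 1.

**Hardness.** Repeat every test of $\Lambda(\Psi,h)$ exactly $K^2$ times, with the new costs, and put one toll on the hub. A yes instance has optimum $1$, so an algorithm with ratio below $K^2$ returns an assignment of cost below $K^2$.

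Any such assignment violates no test and does not give the hub the value $\star$. Since every test contains the hub, either all tuples lie in their relations $R$, or all tests pass. The prefix search of Appendix C.4 now solves $Q(n)$. ∎

### D.3 Proof of Theorem 3.5

Let $\mathbf A$ have domain $A$ and the relations $R$ of Appendix D.2. Let $\mathbf B$ have domain $B$ and the corresponding relations $\widehat R$. For any infinite tableau $T$, the map $a\mapsto F_T(\frac45a)$ is a homomorphism from $\mathbf A$ to $\mathbf B$.

If an instance is satisfiable in $\mathbf A$, its basic LP has a solution with each $\mu_c$ supported on $R_c$. Conversely, given such an LP solution with means $p_i$, the assignment $i\mapsto F_T(\frac45p_i)$ satisfies the instance in $\mathbf B$. So the basic LP solves the decision version.

For the search version, view the tests of $\Lambda(\Psi,h)$ as relational constraints. If $\Psi$ is a yes instance, they are satisfiable in $\mathbf A$, so a search algorithm returns an assignment that passes every test. The first and third cases of Appendix C.4 then solve $Q(n)$ in time $n^{O(\log n)}$. ∎
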